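# NON-DISCOUNTED MARKOVIAN DECISION MODELS WITH ARBITRARY STATE SPACE AND SUBLINEAR SPAN

Claude

*Autonomous unpublished manuscript*

## NONTECHNICAL SUMMARY

A controller watches a system, selects one of finitely many actions at each step, and pays a bounded cost. The aim is the lowest long run cost per step. The most convenient rules are the stationary ones, which consult only the present state and perhaps a coin.

The optimal discounted cost measures the advantage of the best starting state over the worst. Ross showed that, with countably many states, a stationary optimal rule exists if this advantage stays bounded as the discount factor β approaches 1.

We show that the advantage need only be negligible compared with the horizon 1/(1−β), and that the states may form any measurable space. The rule obtained attains the least possible average on almost every sample path. It does so from almost every starting state, relative to any distribution named in advance. If the states are countable, or the transition laws have densities, it does so from every starting state.

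The rule may have to randomize. Examples show that no unbounded rate of growth guarantees a nonrandomized stationary optimal rule, and that our rate cannot be relaxed for randomized ones.

## Introduction

The state space $I$ is an arbitrary measurable space. In state $x$ the actions $1,\dots,K(x)$ are available, where $K$ is finite and measurable. Let $\mathcal Z$ be the set of state-action pairs. The pair $(x,a)$ has a measurable cost $C(x,a)\in[0,M]$, and the next state is drawn from a kernel $P(\cdot\mid x,a)$.

A *rule* chooses the action $\Delta_t$ measurably, and possibly at random, from the history up to the state $X_t$. A *stationary* rule uses fixed probabilities $\sigma(a\mid X_t)$. It is *deterministic* if these are all 0 or 1. We write

$$Z_t=(X_t,\Delta_t),\qquad A_n\psi=\frac1n\sum_{t<n}\psi(Z_t),\qquad \varphi(x,R)=\limsup_n E_x^R A_nC .$$

The rule $R$ is *optimal from* $x$ if it minimizes $\varphi(x,\cdot)$.

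The optimal β-discounted cost $V_\beta$ is the unique bounded solution of

$$V_\beta(x)=\min_a\Big\{C(x,a)+\beta\int V_\beta(y)\,P(dy\mid x,a)\Big\}$$

(Blackwell [1]). Let $f_\beta(x)$ be the least minimizing action. The *span* is $s_\beta=\sup V_\beta-\inf V_\beta$, which never exceeds $M/(1-\beta)$.

Ross [12], using the method of Taylor [16], obtained a stationary deterministic optimal rule for denumerable $I$ under

$$\liminf_{\beta\to1}s_\beta<\infty. \tag{$*$}$$

In [13] he treated general state spaces under an added equicontinuity condition. Sennott [15], Schäl [14], and Feinberg, Kasyanov and Zadoianchuk [4] replaced the uniform bound by pointwise bounds and admitted unbounded costs. The condition in [4] is $\liminf_\beta\,(V_\beta(x)-\inf V_\beta)<\infty$ for each $x$.

All these theorems produce deterministic rules, so they cannot reach a model in which only a randomized stationary rule is optimal. Randomized rules do arise in the minimum pair approach [6, 18]. That approach uses costs which force tightness, and the initial distribution is part of its solution. Without some hypothesis there may be no stationary optimal rule at all [12, Example 5.1], [5].

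We work under the following assumption.

**Assumption (∗∗).** $\displaystyle\liminf_{\beta\to1}\,(1-\beta)s_\beta=0.$

Theorem 5.1 states that under (∗∗), for each probability $\lambda$ on $I$, some stationary rule is optimal from $\lambda$-almost every state, both in expectation and almost surely. No topology, irreducibility or recurrence is assumed.

Assumption (∗∗) is strictly weaker than (∗). It is not comparable with the pointwise conditions. Theorem 6.1 gives a model where (∗∗) holds and they fail. The opposite occurs for a walk that descends the nonnegative integers at unit cost and then rests at 0 free of charge. We do not know whether the exceptional null set in Theorem 5.1 can always be removed.

Several ingredients are borrowed:

- The martingale treatment of sample path costs goes back to Mandl [8].
- The use of invariant state-action measures follows Borkar [2].
- Lemma 2.3 is a controlled version of the decomposition of a Markov operator into positive and null parts (Neveu [9]; see Krengel [7]).
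- The slow passage through better and better rules in Section 4 is modelled on Theorem 4.3 and Example 4.4 of [12].
- Stationary rules that are good almost everywhere were studied for total rewards by Ornstein [10].

Section 1 turns (∗∗) into an approximate functional equation. Section 2 finds large sets that no rule can visit often without paying for it. Section 3 builds a rule whose excess cost is controlled by the visits to such sets. Section 4 treats the recurrent case. Section 5 proves the theorem and gives a sufficient condition for (∗∗). Section 6 contains the counterexamples.

## 1. An approximate functional equation

Put $Pu(x,a)=\int u(y)P(dy\mid x,a)$ and $Lu=Pu-u$. Functions on $I$ and subsets of $I$ are also regarded as functions on, and subsets of, $\mathcal Z$. All sets and functions are measurable.

For bounded $u$, the sum $nA_nLu$ is within $2\sup|u|$ of a martingale whose increments are bounded by $2\sup|u|$. By Azuma's inequality, for each $\delta>0$,

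$$\Pr\{|A_nLu|>\delta\text{ for some }n\ge T\}\to0\quad(T\to\infty), \tag{1}$$

uniformly over rules and initial laws. In particular $A_nLu\to0$ almost surely.

**Lemma 1.1.** Let $g=\sup_\beta(1-\beta)\inf V_\beta$. Under every rule and from every state, $\liminf A_nC\ge g$ almost surely. Moreover, with $u=V_\beta$, $f=f_\beta$ and $\varepsilon=(1-\beta)s_\beta$,

$$C+Lu\ge g-\varepsilon\ \text{ on }\mathcal Z,\qquad C+Lu\le g+\varepsilon\ \text{ at the pairs }(x,f(x)). \tag{2}$$

**Proof.** The discounted equation gives $C+LV_\beta\ge(1-\beta)PV_\beta$, with equality at $(x,f_\beta(x))$. By (1), every rule has $\liminf A_nC\ge(1-\beta)\inf V_\beta$, while $f_\beta$ has $\limsup A_nC\le(1-\beta)\sup V_\beta$. This proves the first assertion. It also shows that $(1-\beta)\inf V_\beta\le g\le(1-\beta)\sup V_\beta$ for all β, and (2) follows. QED

Let $Q$ be the rule that chooses uniformly among the available actions. For a probability $m$ on $I$, put $\hat m(dx,a)=m(dx)/K(x)$. Call $m$ *nonsingular* if $m(D)=0$ implies $P(D\mid z)=0$ for $\hat m$-almost every $z$. Under any rule started from $m$, the law of $Z_t$ is then absolutely continuous with respect to $\hat m$.

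Sections 2–4 assume only the following.

**Condition (H).** The probability $m$ is nonsingular and $g\in[0,M]$. For every $\varepsilon>0$ there are a bounded $u\ge0$ and a stationary deterministic rule $f$ satisfying (2) almost everywhere.

Here "a.e." refers to $m$ or $\hat m$. Unless another initial law is named, "a.s." refers to the initial law $m$, and hence to every initial law absolutely continuous with respect to $m$. By (1), Condition (H) implies that $\liminf A_nC\ge g$ a.s. under every rule.

A set $D$ is *closed* under a stationary rule $\sigma$ if, for a.e. $x\in D$, we have $P(D\mid x,a)=1$ whenever $\sigma(a\mid x)>0$. A set $D$ of positive measure is *good* if it is closed under some stationary rule for which $A_nC\to g$ a.s. from the initial law $m(\cdot\mid D)$.

Two operations preserve (H), with the same functions $u$:

- *Restriction* to a set $D$ of positive measure that is closed under $Q$. We replace $m$ by $m(\cdot\mid D)$ and alter $P$ on a null set if necessary.
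- *Freezing* a set $S$. Each state of $S$ is given a single action, which costs $g$ and leaves the state unchanged.

## 2. Invariant means

A *mean* is a positive linear functional $\nu$ on $L^\infty(\hat m)$. We write $\nu(G)$ for $\nu(1_G)$. The mean is *invariant* if $\nu(Lu)=0$ for all bounded $u$. A countably additive invariant mean is called an *invariant measure*.

Put $e(\nu)=\nu(C-g)$. By (H),

$$e(\nu)\ge0\quad\text{for every invariant mean }\nu.$$

The invariant means with $\nu(1)=1$ form a convex, weak\* compact set $\mathcal M$.

We use the theorem of Yosida and Hewitt [17, Theorems 1.22 and 1.23]. Every mean is a sum $\nu_c+\nu_s$ of two means, where $\nu_c$ is countably additive and $\nu_s$ is carried by each member of a decreasing sequence of sets whose $\hat m$-measures tend to 0.

**Lemma 2.1.** If $\nu$ is invariant, so are $\nu_c$ and $\nu_s$. For each $\delta>0$ there is a set $D\subset I$ with $m(D)\le\delta$ and $\nu_s(I\setminus D)=0$.

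**Proof.** Let $G_n$ be the decreasing sets carrying $\nu_s$, and let $D_n$ be their projections on $I$. For every $k$ we have $m(D_n)\le m\{K>k\}+k\,\hat m(G_n)$. Thus $m(D_n)\to0$.

For bounded $u\ge0$ put $u_n=u1_{I\setminus D_n}$. Then

$$\nu_c(Pu_n)\le\nu(Pu_n)=\nu(u_n)=\nu_c(u_n)\le\nu_c(u).$$

By nonsingularity $Pu_n\uparrow Pu$ a.e., so $\nu_c(Pu)\le\nu_c(u)$. The same inequality for $\sup u-u$ gives equality. Hence $\nu_c$ is invariant, and so is $\nu_s=\nu-\nu_c$. QED

**Lemma 2.2.** The set $\mathcal M$ is nonempty. If $\psi$ is bounded and $\nu(\psi)\le0$ for all $\nu\in\mathcal M$, then $\limsup A_n\psi\le0$ a.s. under every rule.

**Proof.** Define $p(\psi)=\inf_u\operatorname{ess\,sup}(\psi+Lu)$, the infimum being over bounded $u$. By (1), $\operatorname{ess\,sup}Lu\ge0$, so $p$ is finite and sublinear.

For any given $\psi$, the Hahn–Banach theorem yields a linear functional $\nu\le p$ with $\nu(\psi)=p(\psi)$. We have $p\le0$ on nonpositive functions, $p(\pm1)\le\pm1$, and $p(\pm Lu)\le0$. Therefore $\nu\in\mathcal M$.

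Under the hypothesis it follows that $p(\psi)\le0$. So for each $\delta>0$ some bounded $u$ satisfies $\psi+Lu\le\delta$ a.e. Now apply (1). QED

The next lemma supplies the sets that take the place of the finite subsets of a denumerable space.

**Lemma 2.3.** Let $G\subset\mathcal Z$ and $\theta\ge0$. Suppose that $\mu(G)\le\theta e(\mu)$ for every invariant measure $\mu$. Then there are sets $G_j$, increasing to $G$ up to a null set, such that under every rule

$$\limsup_n A_n\big(1_{G_j}-2\theta(C-g)\big)\le0\quad\text{a.s., for each }j.$$

**Proof.** Fix $l$. Let $\Phi$ be the convex set of functions $\chi$ with $0\le\chi\le1_G$ and $\hat m(1_G-\chi)\le2^{-l}$.

Given $\nu\in\mathcal M$, take $D$ from Lemma 2.1 with $\delta=2^{-l}$. Then $\chi=1_{G\setminus D}$ belongs to $\Phi$, and

$$\nu(\chi)\le\nu_c(G)\le\theta e(\nu_c)\le\theta e(\nu).$$

The last step uses $e(\nu_s)\ge0$.

The function $\nu(\chi)-\theta e(\nu)$ is affine in each variable, and is continuous in $\nu$ on the compact convex set $\mathcal M$. For such a function $\inf_\chi\max_\nu=\max_\nu\inf_\chi$ (Fan [3]). Hence a single $\chi_l\in\Phi$ satisfies

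$$\nu(\chi_l)\le\theta e(\nu)+2^{-l}\quad\text{for all }\nu\in\mathcal M.$$

Put $G_j=\bigcap_{l\ge j}\{\chi_l\ge1/2\}$. Then $\hat m(G\setminus G_j)\le\sum_{l\ge j}2^{1-l}$. Since $1_{G_j}\le2\chi_l$ for all $l\ge j$, we get $\nu(G_j)\le2\theta e(\nu)$ on $\mathcal M$. Lemma 2.2 completes the proof. QED

## 3. Construction of a rule from a drift function

Let $F_j$ be sets increasing to $I$ up to a null set.

**Lemma 3.1.** There is a function $v\ge1$, finite a.e., such that $Pv\le2v$ on $\mathcal Z$ and each set $\{v\le r\}$, $r<\infty$, lies in some $F_j$.

**Proof.** Write $U\psi(x)=\max_aP\psi(x,a)$, and put

$$v_j=\sum_{t\ge0}2^{-t}U^t1_{I\setminus F_j}.$$

Then $1_{I\setminus F_j}\le v_j\le2$ and $Pv_j\le2v_j$. Since $m$ is nonsingular and $K$ is finite, induction on $t$ shows that $U^t1_{I\setminus F_j}\downarrow0$ a.e. as $j\to\infty$. Hence $v_j\downarrow0$ a.e.

Choose $j_1<j_2<\cdots$ with $\int v_{j_l}\,dm\le2^{-l}$, and let $v=1+\sum_lv_{j_l}$. Outside $F_{j_l}$ we have $v\ge1+l$. QED

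**Lemma 3.2.** Let $v$ be as in Lemma 3.1 and let $0<\varepsilon\le1$. There is a stationary rule $\sigma$ with the following properties.

(i) For each $r<\infty$ there is $c>0$ such that $\sigma(a\mid x)\ge c/K(x)$ for all $a$ whenever $v(x)\le r$.

(ii) Under $\sigma$, a.s.,
$$\limsup_nA_n(C-g)\le\varepsilon\,\sup_r\,\limsup_nA_n1_{\{v\le r\}}.$$

**Proof.** Put $w=\log v$ and $\varepsilon_k=2^{-k-1}\varepsilon$ for $k\ge1$. Take $u_k,f_k$ from (H) for $\varepsilon_k$, and choose $b_k\ge1$ with $0\le u_k\le b_k$. On $\{v<\infty\}$ define

$$h_k=u_k+\varepsilon_kw+b_k^3+k,\qquad h=\min_kh_k,$$

and let $k(x)$ be the least minimizing index. The null set $\{v=\infty\}$ may be ignored.

Comparing $h_{k(x)}$ with $h_1$ gives a constant $B$ such that

$$b_{k(x)}^3+k(x)\le w(x)+B. \tag{3}$$

Comparing $h_k$ with $h_{k+1}$ shows that $(\varepsilon_k-\varepsilon_{k+1})w$ is bounded on $\{k(x)=k\}$. Therefore

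$$v\text{ is bounded on each set }\{x:k(x)\le k\}. \tag{4}$$

At a state with $k(x)=k$, let $\sigma$ follow $Q$ with probability $\varepsilon_k/(M+b_k)$, and follow $f_k$ otherwise. Property (i) follows from (3). Since $C+Lu_k\le M+b_k$, we also have, for a.e. such $x$,

$$\sum_a\sigma(a\mid x)\,(C+Lu_k)(x,a)\le g+2\varepsilon_k. \tag{5}$$

Start the process at a state $x$ with $v(x)<\infty$ from which, almost surely, (5) holds at every state visited. Almost every $x$ qualifies. Let $\mathcal F_t$ be the history up to $X_t$, and put

$$k_t=k(X_t),\qquad \xi_t=w(X_{t+1})-w(X_t),$$

$$Y_t=C(Z_t)+u_{k_t}(X_{t+1})-u_{k_t}(X_t)+\varepsilon_{k_t}\xi_t^+ .$$

We have $h(X_t)=h_{k_t}(X_t)$ and $0\le h(X_{t+1})\le h_{k_t}(X_{t+1})$. Summing over $t$ gives

$$\sum_{t<n}C(Z_t)\le h(x)+\sum_{t<n}Y_t. \tag{6}$$

Now $E(e^{\xi_t}\mid\mathcal F_t)\le2$, and both $\xi_t^+$ and $(\xi_t^+)^2$ are at most $e^{\xi_t}$. With (5) this yields

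$$E(Y_t\mid\mathcal F_t)\le g+4\varepsilon_{k_t},\qquad EY_t^2\le2E(M+b_{k_t})^2+4 .$$

By Jensen's inequality, $Ew(X_t)\le w(x)+t\log2$. Then (3) and Jensen's inequality give $EY_t^2=O(t^{2/3})$. Thus $\sum_t EY_t^2/(t+1)^2<\infty$, and the strong law for martingales applies to $Y_t-E(Y_t\mid\mathcal F_t)$. From (6),

$$\limsup_nA_n(C-g)\le\limsup_n\frac1n\sum_{t<n}4\varepsilon_{k_t}\quad\text{a.s.}$$

By (4), for each $\delta>0$ there is an $r$ with $4\varepsilon_{k(x)}\le\varepsilon1_{\{v\le r\}}(x)+\delta$. This proves (ii). QED

**Lemma 3.3.** Suppose there is $\gamma>0$ such that $e(\mu)\ge\gamma\mu(1)$ for every invariant measure $\mu$. Then $I$ is good.

**Proof.** Apply Lemma 2.3 with $G=\mathcal Z$ and $\theta=1/\gamma$. Let $F_j$ be the set of states all of whose pairs lie in $G_j$. These sets increase to $I$ up to a null set.

Take $v$ and $\sigma$ from Lemmas 3.1 and 3.2 with $\varepsilon=\min(1,\gamma/4)$, and put $\kappa=\limsup A_n(C-g)$. Almost surely $\kappa\ge0$, and $\limsup_nA_n1_{F_j}\le2\kappa/\gamma$ for every $j$. Lemma 3.2(ii) gives $\kappa\le\kappa/2$, so $\kappa=0$. QED

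## 4. The recurrent case

For an invariant probability measure $\mu$, write $\mu^\circ$ for its marginal on $I$. The *rule of* $\mu$ is the conditional law of the action given the state. Under this rule, started from $\mu^\circ$, the sequence $Z_t$ is stationary with marginal $\mu$. We write $\|\cdot\|$ for total variation distance.

We shall use a continuity property. Fix an initial law absolutely continuous with respect to $m$. By coupling, the laws of $(Z_0,\dots,Z_T)$ under stationary rules $\sigma$ and $\sigma'$ differ by at most

$$\sum_{t\le T}E^\sigma\|\sigma(\cdot\mid X_t)-\sigma'(\cdot\mid X_t)\|. \tag{7}$$

This bound tends to 0 when $\sigma'\to\sigma$ in $m$-measure.

**Lemma 4.1.** If some invariant probability measure $\pi$ is equivalent to $\hat m$, then there is a good set.

**Proof.** Let $\mathcal D$ be the σ-field of sets $D\subset I$ with $P1_D=1_D$ a.e. on $\mathcal Z$. For such a set, $1_DPu=P(1_Du)$ a.e. Hence an invariant measure remains invariant when it is multiplied by a nonnegative, integrable, $\mathcal D$-measurable function.

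Suppose that for some non-null $D\in\mathcal D$ and some $\gamma>0$, every invariant measure $\mu$ carried by $D$ has $e(\mu)\ge\gamma\mu(1)$. Then Lemma 3.3, applied to the restriction to $D$, shows that $D$ is good. We may therefore assume that there is no such pair $D,\gamma$.

*Step 1. For each $\gamma>0$ there is an invariant probability measure that agrees with $\pi$ on $\mathcal D$ and has $e\le\gamma$.*

Let $D\in\mathcal D$ be non-null. Choose an invariant measure $\mu$ carried by $D$ with $e(\mu)<\gamma\mu(1)$. On $\mathcal D$, the nonnegative measures $D'\mapsto\mu(D')$ and $D'\mapsto e(1_{D'}\mu)$ have densities $p$ and $q$ with respect to $\pi$.

The set $D_1=D\cap\{q<\gamma p\}$ is non-null, and $p>0$ on it. The invariant measure $(1_{D_1}/p)\mu$ agrees with $1_{D_1}\pi$ on $\mathcal D$, and its value of $e$ is at most $\gamma\pi(D_1)$.

A maximal disjoint family of non-null sets in $\mathcal D$ that carry a measure with these two properties is countable. By the preceding argument it covers $I$ up to a null set. The sum of the corresponding measures is the one required.

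*Step 2. Either there is a good set, or these measures escape.*

Let $\mu_k$ be given by Step 1 with $\gamma=1/k$, and let $\nu$ be a weak\* cluster point of the sequence. Then $\nu\in\mathcal M$ and $e(\nu)=0$. By Lemma 2.1, $e(\nu_c)=0$.

Suppose $\nu_c\ne0$, and normalize it. The set where its state marginal has positive density is closed under its rule. For the stationary process, $A_nC$ converges a.s. by Birkhoff's theorem. The limit has mean $g$ and is at least $g$, so it equals $g$. That set is therefore good.

Suppose instead that $\nu_c=0$. For each $\delta>0$, Lemma 2.1 gives a set $D$ with $m(D)\le\delta$ and $\mu_k(I\setminus D)\le\delta$ for infinitely many $k$. Passing to a subsequence, we may assume that

$$d\mu_k^\circ/dm\to0\quad\text{in }m\text{-measure}. \tag{8}$$

We show that $I$ is then good. In the rest of the proof the initial law is $\pi^\circ$ unless stated otherwise.

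*Step 3. Construction of the rule.*

We define invariant probability measures $\rho_j$, each equivalent to $\hat m$ and equal to $\pi$ on $\mathcal D$. Let $\sigma_j$ denote the rule of $\rho_j$. Begin with $\rho_1=\pi$, and suppose $\rho_j$ has been defined.

The rule $\sigma_j$ gives every action positive probability a.e., so $\mathcal D$ is the invariant σ-field of its chain. The conditional expectation of $d\pi^\circ/d\rho_j^\circ$ given $\mathcal D$, under $\rho_j^\circ$, equals 1. By the mean ergodic theorem in $L^1$ (see [7]), there is an $n_j$ such that, under $\sigma_j$,

$$\Big\|\frac1{n_j}\sum_{t<n_j}\operatorname{law}(X_t)-\rho_j^\circ\Big\|\le2^{-j}. \tag{9}$$

Take $u_j$ from (H) for $\varepsilon=2^{-j}$. Choose an integer $T_j>\max(T_{j-1},\,n_j,\,jMn_j)$, where $T_0=0$. Take it so large that the probability in (1) is at most $2^{-j}$ when $u=u_j$, $\delta=1/j$ and $T=T_j-n_j$.

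Now put $\rho_{j+1}=(\rho_j+\mu_k)/2$, with $k$ still to be chosen. We have

$$\|\sigma_{j+1}(\cdot\mid x)-\sigma_j(\cdot\mid x)\|\le (d\mu_k^\circ/d\rho_j^\circ)(x).$$

By (7) and (8), we can take $k$ so large that:

- (a) $e(\mu_k)\le4^{-j}$;
- (b) $\|\sigma_{j+1}(\cdot\mid x)-\sigma_j(\cdot\mid x)\|\le2^{-j}$ outside a set of $m$-measure at most $2^{-j}$;
- (c) the laws of $(Z_0,\dots,Z_{T_j})$ under $\sigma_j$ and $\sigma_{j+1}$ differ by at most $2^{-j}$.

By (a), $2^{j+1}e(\rho_{j+1})\le2^je(\rho_j)+2^{-j}$, so $e(\rho_j)=O(2^{-j})$. By (b) and the Borel–Cantelli lemma, $\sigma_j$ converges a.e. to a stationary rule $\sigma$. By (c) and (7),

$$\text{the laws of }(Z_0,\dots,Z_{T_{j+1}})\text{ under }\sigma\text{ and }\sigma_{j+1}\text{ differ by at most }2^{-j}. \tag{10}$$

*Step 4. The cost of the rule.*

Let $\Gamma_j$ be the set of paths on which $A_nC>g+2/j$ for some $n\ge T_j-n_j$. The function $d_j=C-g+Lu_j+2^{-j}$ is nonnegative a.e., and

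$$\rho_{j+1}(d_j)=e(\rho_{j+1})+2^{-j}=O(2^{-j}).$$

Consider the stationary process of $\rho_{j+1}$. By the maximal ergodic inequality, $\sup_nA_nd_j>1/j$ with probability $O(j2^{-j})$. Since $A_n(C-g)\le A_nd_j-A_nLu_j$, the choice of $T_j$ shows that $\Gamma_j$ has probability $O(j2^{-j})$ for this process.

Next run $\sigma_{j+1}$ from $\pi^\circ$, and let $s$ be an independent time, uniform on $\{0,\dots,n_j-1\}$. By (9) and (c), the law of $X_s$ is within $2^{1-j}$ of $\rho_j^\circ$. Also $\rho_j^\circ\le2\rho_{j+1}^\circ$. Hence the path shifted by $s$ lies in $\Gamma_j$ with probability $O(j2^{-j})$. When it does not, we have for all $n\ge T_j$

$$A_nC\le Mn_j/n+g+2/j\le g+3/j .$$

By (10), it follows that under $\sigma$

$$\Pr\{A_nC>g+3/j\text{ for some }n\in[T_j,T_{j+1}]\}=O(j2^{-j}).$$

These probabilities are summable, so $\limsup A_nC\le g$ a.s. Since $\pi^\circ$ is equivalent to $m$, the set $I$ is good. QED

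## 5. On the existence of a stationary optimal rule

**Theorem 5.1.** Let $I$ be any measurable space, with bounded costs and finitely many actions in each state. Suppose (∗∗) holds, and let $\lambda$ be a probability on $I$. Then there is a stationary rule $\sigma$, possibly randomized, such that for $\lambda$-almost every $x$

$$P_x^\sigma\{A_nC\to g\}=1\qquad\text{and}\qquad\varphi(x,\sigma)=g=\min_R\varphi(x,R).$$

Under every rule and from every state, $\liminf A_nC\ge g$ almost surely.

**Proof.** The last assertion is in Lemma 1.1, and by Fatou's lemma it gives $\varphi\ge g$.

Let $m=\sum_t2^{-t-1}\operatorname{law}(X_t)$, where the process starts from $\lambda$ and follows $Q$. Then $m$ is nonsingular and $\lambda\ll m$. By Lemma 1.1 and (∗∗), Condition (H) holds. It is enough to prove that $I$ is good, since bounded convergence then gives the statement about $\varphi$.

*Step 1. Removal of the good sets.*

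Take a maximal family of pairwise disjoint good sets. It is countable. Its union $S$ is either empty or good, because we may use on each member its own rule. No good set is disjoint from $S$.

Freeze $S$. A good set of the frozen model that is disjoint from $S$ would be good in the original model, so there is none.

Suppose we show that $I$ is good in the frozen model. In the original model, use the resulting rule outside $S$ and the good rule on $S$. The two processes agree until $S$ is entered, and the law of the entrance state is absolutely continuous with respect to $m$. Thus $A_nC\to g$ a.s., whether or not $S$ is entered.

From now on we work in the frozen model.

*Step 2. There is no recurrent part outside $S$.*

Countable convex combinations of invariant probability measures are invariant. Hence there is an invariant measure $\pi$, possibly zero, with respect to which all invariant measures are absolutely continuous. Let $G\subset\mathcal Z$ be the set where $d\pi/d\hat m=0$. Every invariant measure vanishes on $G$.

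Let $N$ be the set of states from which $Q$ has probability zero of ever visiting $G$. No pair over $N$ lies in $G$, and $P1_N\ge1_N$. Also $P1_S\ge1_S$. The restriction of $\hat m$ to $S$ is invariant, so $S\subset N$ up to a null set.

Since $\pi$ is finite and invariant, both inequalities are equalities $\pi$-a.e. With $D=N\setminus S$, this gives $P1_D=1_D$ $\pi$-a.e. The measure $\pi$ is equivalent to $\hat m$ over $D$. So $D$ is closed under $Q$, and $1_D\pi$ is invariant.

If $m(D)>0$, Lemma 4.1 applied to the restriction to $D$ gives a good set disjoint from $S$. This is impossible. Therefore, from a.e. state outside $S$, the rule $Q$ visits $G$ with positive probability.

*Step 3. The remaining states.*

Lemma 2.3 with $\theta=0$ gives sets $G_j$, increasing to $G$ up to a null set, such that $A_n1_{G_j}\to0$ a.s. under every rule. Put

$$F_j=S\cup\big\{x:\ P_x^Q(Z_t\in G_j\text{ for some }t<j)\ge1/j\big\}.$$

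By Step 2 and nonsingularity, these sets increase to $I$ up to a null set. Take $v$ and $\sigma$ from Lemmas 3.1 and 3.2, with $\varepsilon=1$.

Fix $r$, and put $W=\{v\le r\}\setminus S$. Choose $j$ with $\{v\le r\}\subset F_j$, and let $r'=2^{j+1}jr$. For $x\in W$ we have $E_x^Qv(X_t)\le2^tr$. Markov's inequality then gives

$$P_x^Q\{v(X_t)>r'\text{ for some }t<j\}\le\frac1{2j}.$$

So, with $Q$-probability at least $1/(2j)$, the process visits $G_j$ before time $j$ and has $v(X_t)\le r'$ for all $t<j$. Let $c$ be the constant of Lemma 3.2(i) for $r'$. The same event has $\sigma$-probability at least $c^j/(2j)$. Consequently, under $\sigma$,

$$\frac{c^j}{2j}\,1_W(X_s)\le\sum_{t<j}E\big(1_{G_j}(Z_{s+t})\mid\mathcal F_s\big). \tag{11}$$

For fixed $t$, consider the variables $1_{G_j}(Z_{s+t})-E(1_{G_j}(Z_{s+t})\mid\mathcal F_s)$. They are bounded martingale differences along each residue class of $s$ modulo $t+1$, so their averages tend to 0 a.s. Averaging (11) over $s$, and using $A_n1_{G_j}\to0$, we obtain $A_n1_W\to0$ a.s.

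This holds for every integer $r$. On paths that never enter $S$, Lemma 3.2(ii) therefore gives $\limsup A_nC\le g$. On paths that enter $S$, the cost is eventually $g$ at every step. Hence $I$ is good. QED

**Corollary 5.2.** In the setting of Theorem 5.1, suppose that all the laws $P(\cdot\mid x,a)$ are absolutely continuous with respect to one σ-finite measure. (This is automatic if $I$ is denumerable.) Then a single stationary rule is optimal from every state, both in expectation and almost surely.

**Proof.** Take $\lambda$ equivalent to that measure. From every state, the law of $X_1$ is absolutely continuous with respect to $\lambda$. Apply Theorem 5.1 and the Markov property. QED

In [12, Theorem 1.4], (∗) is deduced from a bound on mean hitting times. For (∗∗), approximate reachability is enough when the dynamics are nonexpansive, and no rate is needed. Nonexpansiveness was used in the study of limit values by Renault [11].

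**Theorem 5.3.** Let $I$ be a compact metric space with metric $d$, and let $K$ be constant. Suppose that:

(i) each $C(\cdot,a)$ is $\ell$-Lipschitz;

(ii) each $Pu(\cdot,a)$ is 1-Lipschitz whenever $u$ is;

(iii) for all $x,y$ and $\delta>0$ there are a rule $R$ and a time $n$ with $E_x^Rd(X_n,y)\le\delta$.

Then (∗∗) holds, and so does the conclusion of Theorem 5.1.

**Proof.** By successive approximation, $(1-\beta)V_\beta$ is $\ell$-Lipschitz. With $R$ and $n$ as in (iii),

$$V_\beta(x)\le Mn+E_x^RV_\beta(X_n)\le Mn+V_\beta(y)+\ell\delta/(1-\beta).$$

Apply this to all pairs of points of a finite $\delta$-net. It follows that $\limsup_\beta(1-\beta)s_\beta\le3\ell\delta$, and $\delta$ is arbitrary. QED

## 6. Counterexamples

The next theorem shows that, among bounds on the growth of the span, (∗) is the exact threshold for deterministic rules and (∗∗) is the exact threshold for stationary rules.

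**Theorem 6.1.** Let $\omega$ be a positive function on $(0,1)$.

(i) If $\omega(\beta)\to\infty$ as $\beta\to1$, there is a denumerable model that satisfies (∗∗), has $s_\beta\le\omega(\beta)$ for β near 1, and has no stationary deterministic optimal rule.

(ii) If $\liminf_{\beta\to1}(1-\beta)\omega(\beta)>0$, there is a denumerable model that has $s_\beta\le\omega(\beta)$ for β near 1 and has no stationary optimal rule.

**Proof.** (i) We change the costs in Example 4.4 of [12]. Choose $\beta_k$ strictly increasing to 1, with $\omega(\beta)\ge k+1$ for $\beta\ge\beta_k$. Put $c_k=1-\beta_{k+1}$. In state $i\in\{0,1,\dots\}$ one may stay at cost $c_i$, or move to $i+1$ at cost 1.

Moving up to $k$, if necessary, and then staying shows that

$$0\le V_\beta(i)\le k+c_k/(1-\beta)\quad\text{for all }i,k.$$

Hence (∗∗) holds and $g=0$. For $\beta_k\le\beta\le\beta_{k+1}$ we also get $s_\beta\le k+1\le\omega(\beta)$.

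The optimal average cost is 0 by Corollary 5.2. A stationary deterministic rule has average cost 1 or some $c_i>0$.

(ii) Example 5.1 of [12] has costs in $[0,1]$. From state 0, every stationary rule has average cost greater than $1/3$, while the infimum over all rules is at most $1/3$. Multiply its costs by a positive $\delta<\liminf(1-\beta)\omega(\beta)$. Then $s_\beta\le\delta/(1-\beta)\le\omega(\beta)$ for β near 1. QED

The conditions of [4, 14, 15] must fail in the model of part (i), since each of them yields a deterministic optimal rule.

**Example 6.2.** It is not enough to require, along a sequence $\beta_r\to1$, that $(1-\beta_r)(V_{\beta_r}(x)-\inf V_{\beta_r})\to0$ for each $x$ separately.

Take an infinite deterministic path whose costs form alternating blocks of zeros and ones. If the blocks grow fast enough, the running averages have upper limit 1, while the normalized discounted costs tend to 0 along some sequence $\beta_r$.

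In Example 5.1 of [12], every rule returns to state 0 almost surely. Give state 0 an extra action leading to the start of the path. Then $(1-\beta_r)V_{\beta_r}(x)\to0$ for every $x$.

A stationary rule that gives the new action positive probability enters the path almost surely, and so has $\varphi(0,\cdot)=1$. The other stationary rules still have cost greater than $1/3$. Thus no stationary rule is optimal.

Finally, the finiteness of the action sets cannot simply be dropped. Take one state and actions $a=1,2,\dots$ of cost $1/a$. Then $s_\beta=0$ and the optimal average cost is 0, but every stationary rule has positive cost.
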